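\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\textbf{Limiting Proportions in Randomized Adaptive Allocation:\\ A Proof without Martingales}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial that randomizes through a fixed function of the estimated treatment contrast never stops using the worse treatment. \citet{KDB} quantified this: for a non-degenerate symmetric distribution function $G$, the inferior treatment receives the limiting fraction $G(\theta_1-\theta_0)>0$ of the patients almost surely. Their proof combines the ordinary strong law with the conditional Borel--Cantelli lemma, the martingale strong law, and Ces\`aro averaging. We give a proof in which the ordinary strong law is the only limit theorem. Each assignment is written as a comparison with a uniform random number, after which the theorem follows from two observations about a fixed numerical sequence. The responses need only have convergent averages. The same device handles several treatments, annealed randomization, and forced exploration.
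\end{abstract}

\section{Introduction}

When past responses steer the next assignment in a clinical trial, estimation and allocation feed into each other. The estimates settle only if every treatment keeps being sampled, and the sampling depends on the estimates. A limit theorem for such a design has to break this circle, and it has to cope with assignments that are not independent.

\citet{BB} proposed assigning each patient through a distribution function $G$ evaluated at the estimated contrast. \citet{MPG} studied randomization with an estimated target proportion, a special case of the doubly adaptive biased coin designs of \citet{HZ}. General convergence theorems for adaptive rules were given by \citet{BZ}. Recently, \citet[Theorem~3.4]{KDB} proved that, when the means satisfy $\theta_0>\theta_1$, the rule based on $G$ gives the two treatments the limiting proportions $G(\theta_0-\theta_1)$ and $G(\theta_1-\theta_0)$. This is their main result, and it shows that fixed randomization cannot keep the exposure to the inferior treatment bounded.

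The proofs known to us treat the dependence by martingale theory. \citet{KDB} first exclude finite sampling by contradiction, through L\'evy's conditional Borel--Cantelli lemma. They then split the allocation count into a sum of conditional probabilities and a martingale, and apply Ces\`aro averaging to the first part and the martingale strong law to the second. \citet[Theorem~4.1]{BFZ} use the same decomposition for nonparametric scores. \citet{Zhang} reads infinite sampling off the limit of the proportions, which saves a step, but again relies on martingale convergence. This suggests the following question.

\medskip
\noindent\emph{Is the ordinary strong law, which is needed for the responses in any case, already enough to determine the allocation proportions?}
\medskip

It is. We write the rule as ``assign treatment $0$ when $U_n<p_n$'', where $p_n$ is the current allocation probability and the $U_n$ are independent uniform variables. On almost every path the $p_n$ stay away from $0$ and $1$ and the $U_n$ do not, so both treatments recur and $p_n$ converges. The assignments are then eventually trapped between two ordinary coin-tossing sequences with nearly equal success probabilities.

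The tools are classical, and no novelty is claimed for them. Implementing a design with uniform random numbers is standard practice; see, for example, \citet{MPG}. Recovering such numbers from a given process is the randomized version of the transformation of \citet{Rosenblatt}; see \citet{Brockwell}. Comparing indicators through a common uniform variable is a textbook coupling \citep{Lindvall}. Our contribution is to observe that these devices, with the boundedness of a convergent sequence, replace both martingale theorems in the proof.

Section~\ref{sec:model} states the model and constructs the uniform variables. Section~\ref{sec:two} completes the proof of the main theorem and compares it with the martingale proofs. Sections~\ref{sec:annealed} and~\ref{sec:multi}, on which the main theorem does not depend, apply the method to annealed and multi-treatment rules. Section~\ref{sec:end} concludes. We write $\ind\{\cdot\}$ for an indicator and $\Phi$ for the standard normal distribution function.

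\section{Preliminaries: Model and Uniform Representation}\label{sec:model}

Treatment $j\in\{0,1\}$ yields the successive responses $X_{j,1},X_{j,2},\ldots$. All that we require of them is that, for real constants $\theta_j$,
\begin{equation}\label{eq:slln}
  \overline X_{j,m}:=\frac1m\sum_{r=1}^m X_{j,r}\to\theta_j
  \qquad\text{almost surely.}
\end{equation}
By the ordinary strong law, this holds for i.i.d.\ responses with finite mean $\theta_j$.

The trial starts with $m_0\ge1$ patients on each treatment, $n_0=2m_0$ in all. For $n\ge n_0$, let $N_{j,n}$ count the patients on treatment $j$ among the first $n$, and let $\F_n$ be generated by the first $n$ assignments and responses. Put
\[
  \widehat\theta_{j,n}=\overline X_{j,N_{j,n}},\qquad
  \widehat\Delta_n=\widehat\theta_{0,n}-\widehat\theta_{1,n},\qquad
  \Delta=\theta_0-\theta_1 .
\]
The next assignment $A_{n+1}\in\{0,1\}$ obeys
\begin{equation}\label{eq:rule}
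  \Prob(A_{n+1}=0\mid\F_n)=G(\widehat\Delta_n),
\end{equation}
where $G$ is a distribution function with $G(-x)=1-G(x)$ at its continuity points. The condition on $G$ is that of \citet{KDB}.

\begin{assumption}[Non-degeneracy]\label{ass:G}
We have $0<G(x)<1$ for all real $x$, and $\pm\Delta$ are continuity points of $G$.
\end{assumption}

A trial run with a random number generator comes with uniform variables by construction. The next lemma supplies them for every process satisfying \eqref{eq:rule}, however it was generated.

\begin{lemma}[Uniform representation]\label{lem:U}
For $n\ge n_0$, let $B_n\in\F_{n+1}$ and $p_n=\Prob(B_n\mid\F_n)$. On an extension of the probability space there are i.i.d.\ $\mathrm{Uniform}(0,1)$ variables $U_n$ such that, almost surely, $B_n$ occurs if and only if $U_n<p_n$. Each $U_n$ is independent of $\sigma(\F_n,\,U_t:t<n)$.
\end{lemma}

\begin{proof}
Adjoin i.i.d.\ $\mathrm{Uniform}(0,1)$ variables $V_n$, independent of the whole trial, and set
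\[
  U_n=\begin{cases}
    p_nV_n & \text{on } B_n,\\
    p_n+(1-p_n)V_n & \text{off } B_n.
  \end{cases}
\]
Then $\{U_n<p_n\}$ equals $B_n$ up to the null set $B_n\cap\{p_n=0\}$. Given $\Hh_n=\sigma(\F_n,\,V_t:t<n)$, the event $B_n$ still has probability $p_n$, and $V_n$ is uniform and independent of $B_n$. Adding the two cases gives
\[
  \Prob(U_n\le u\mid\Hh_n)=\min(u,p_n)+\max(u-p_n,0)=u,\qquad 0<u<1.
\]
So $U_n$ is uniform and independent of $\Hh_n$, which contains $\F_n$ and determines all earlier $U_t$.
\end{proof}

The extension leaves the probability of every event concerning the trial unchanged. We shall not need the $U_n$ to be independent of the response streams.

\section{Main Result for Two Treatments}\label{sec:two}

\begin{theorem}[Sampling, consistency, and proportions; \citealp{KDB}]\label{thm:main}
Under \eqref{eq:slln}, \eqref{eq:rule}, and Assumption~\ref{ass:G}, almost surely $N_{j,n}\to\infty$ and $\widehat\theta_{j,n}\to\theta_j$ for $j=0,1$, and
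\[
  \frac{N_{0,n}}{n}\to G(\theta_0-\theta_1),\qquad
  \frac{N_{1,n}}{n}\to G(\theta_1-\theta_0).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:U} with $B_n=\{A_{n+1}=0\}$, almost surely
\begin{equation}\label{eq:threshold}
  A_{n+1}=0\iff U_n<G(\widehat\Delta_n)\qquad\text{for all }n\ge n_0.
\end{equation}
By the strong law for coin tossing, almost surely
\begin{equation}\label{eq:freq}
  \frac1n\sum_{t=n_0}^{n-1}\ind\{U_t<q\}\to q
  \qquad\text{for all rational }q\in(0,1).
\end{equation}
Fix a sample path on which \eqref{eq:slln}, \eqref{eq:threshold}, and \eqref{eq:freq} hold.

\emph{Step 1: both treatments recur.} The two sequences $(\overline X_{j,m})_{m\ge1}$ converge, so they are bounded. Hence $|\widehat\Delta_n|\le K$ for all $n$, with a finite $K$ depending on the path. Since $G(-K)>0$ and $G(K)<1$, \eqref{eq:freq} shows that $U_n<G(-K)$ infinitely often and $U_n>G(K)$ infinitely often. By \eqref{eq:threshold}, the first inequality forces treatment $0$ and the second forces treatment $1$. Thus $N_{j,n}\to\infty$ for both $j$, so $\widehat\theta_{j,n}\to\theta_j$ by \eqref{eq:slln}, and $G(\widehat\Delta_n)\to G(\Delta)$.

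\emph{Step 2: two coins bracket the assignments.} Take rationals $0<a<G(\Delta)<b<1$. For all large $t$ we have $a<G(\widehat\Delta_t)<b$, and then \eqref{eq:threshold} gives
\begin{equation}\label{eq:squeeze}
  \ind\{U_t<a\}\le\ind\{A_{t+1}=0\}\le\ind\{U_t<b\}.
\end{equation}
Sum over $t<n$ and divide by $n$. By \eqref{eq:freq}, every limit point of $N_{0,n}/n$ lies in $[a,b]$. As $a$ and $b$ were arbitrary, $N_{0,n}/n\to G(\Delta)$, and so $N_{1,n}/n\to1-G(\Delta)=G(-\Delta)$.
\end{proof}

The proof uses no variances, no independence between the streams, and no sign condition on $\Delta$. It therefore gives Lemmas~3.1 and~3.2 and Theorem~3.4 of \citet{KDB} together. It also gives the two-treatment case of their extension to general responses (Theorem~7.7) and their balance result for equal means (Lemma~7.12).

\begin{corollary}[Linear inferior exposure]\label{cor:moments}
Suppose also that $\theta_0>\theta_1$, and let $L_n$ denote either $N_{1,n}$ or $\min(N_{0,n},N_{1,n})$. Then $L_n/n\to G(-\Delta)>0$ almost surely, and $\Exp(L_n^r)/n^r\to G(-\Delta)^r$ for each $r>0$. In particular, no positive moment of $L_n$ stays bounded.
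\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and $G(-\Delta)\le G(\Delta)$. The second follows by bounded convergence, because $0\le L_n/n\le1$.
\end{proof}

\subsection{Comparison with the martingale proofs}

The proof of \citet{KDB} uses two theorems on dependent variables. Step~1 replaces the first, the conditional Borel--Cantelli lemma, along with the argument by contradiction built on it. Inequality \eqref{eq:squeeze} replaces the second, the martingale strong law, along with the martingale decomposition and the Ces\`aro step.

The most economical martingale proof we know orders the steps as in \citet{Zhang}. It begins by quoting the martingale strong law to obtain
\begin{equation}\label{eq:mart}
  \frac{N_{0,n}}n-\frac1n\sum_{t=n_0}^{n-1}G(\widehat\Delta_t)\to0
  \qquad\text{almost surely,}
\end{equation}
and deduces from this both infinite sampling and the value of the limit. That version is also short on the page, but the quoted theorem does all the work on the dependence between assignments. Here that work is done in full by the one-line computation in Lemma~\ref{lem:U}. We never need \eqref{eq:mart}, and we quote only the i.i.d.\ strong law, which the martingale proofs also quote for the responses.

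\begin{remark}[The argument is deterministic]\label{rem:det}
Steps~1 and~2 involve no probability. They apply to any two numerical streams with convergent averages and any sequence $(U_n)$ satisfying \eqref{eq:freq}, with the assignments defined by \eqref{eq:threshold}. For instance, $U_n$ may be the fractional part of $n\sqrt2$. For that design every conditional allocation probability is $0$ or $1$, so the martingale decomposition carries no information.
\end{remark}

\section{Annealed Rules and Forced Exploration}\label{sec:annealed}

Lemma~\ref{lem:U} also reduces the exposure criteria for annealed rules to facts about independent events. We use the classical Borel--Cantelli lemmas in the following form \citep[Section~2.3]{Durrett}. If $\sum_n\Prob(C_n)<\infty$, then almost surely only finitely many $C_n$ occur. If the $C_n$ are independent and $\sum_n\Prob(C_n)=\infty$, then $\sum_{t\le n}\ind_{C_t}\sim\sum_{t\le n}\Prob(C_t)$ almost surely.

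In this section $c_n\downarrow0$ is a positive deterministic sequence, and Lemma~\ref{lem:U} is applied to $B_n=\{A_{n+1}=1\}$. Thus $A_{n+1}=1$ exactly when $U_n<q_n:=\Prob(A_{n+1}=1\mid\F_n)$.

\begin{proposition}[Summability and divergence]\label{prop:annealed}
Let $q_n=G(-\widehat\Delta_n/c_n)$ for a distribution function $G$.
\begin{enumerate}
\item[\textnormal{(i)}] For $d>0$ and an integer $T\ge n_0$, put $W=\sum_{n\ge T}\ind\{A_{n+1}=1,\ \widehat\Delta_n\ge d\}$. Then, for every $s>0$,
\[
  \Exp(e^{sW}\mid\F_T)\le\exp\Big\{(e^s-1)\sum_{n\ge T}G(-d/c_n)\Big\}.
\]
\item[\textnormal{(ii)}] If $\sum_nG(-D/c_n)=\infty$ for a constant $D$, then $N_{1,n}\to\infty$ almost surely on the event that $\widehat\Delta_n\le D$ for all large $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $W\le\sum_{n\ge T}\ind\{U_n<G(-d/c_n)\}$. These indicators are independent and, as a family, independent of $\F_T$. The conditional expectation is thus at most $\prod_{n\ge T}\{1+(e^s-1)G(-d/c_n)\}$, and $1+x\le e^x$ gives the bound.

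(ii) By Borel--Cantelli, $U_n<G(-D/c_n)$ infinitely often. Each such $n$ with $\widehat\Delta_n\le D$ has $A_{n+1}=1$.
\end{proof}

This implies Theorems~4.2 and~4.3 of \citet{KDB}, since their stopped count is at most $W$. The next result recovers the consistency and the exposure rate in their Theorem~4.5.

\begin{proposition}[Forced exploration]\label{prop:forced}
Assume \eqref{eq:slln}, and suppose $\sum_n\Phi(-d/c_n)<\infty$ for some $0<d<\Delta$. Let $\varepsilon_n\in(0,1)$ be deterministic with $E_n=\sum_{t\le n}\varepsilon_t\to\infty$, and let
\[
  q_n=\tfrac12\varepsilon_{n+1}+(1-\varepsilon_{n+1})\,\Phi(-\widehat\Delta_n/c_n).
\]
Then, almost surely, both counts diverge, both sample means are consistent, and $N_{1,n}\sim\frac12E_n$.
\end{proposition}

\begin{proof}
Put $e_n=\frac12\varepsilon_{n+1}$, so that $e_n\le q_n\le1-e_n$. By Borel--Cantelli, each of $U_n<e_n$ and $U_n>1-e_n$ happens infinitely often. Hence both counts diverge, the sample means are consistent, and eventually $\widehat\Delta_n\ge d$. From then on $e_n\le q_n\le e_n+\Phi(-d/c_n)$. The intervals $[e_n,\,e_n+\Phi(-d/c_n)]$ have summable lengths, so $U_n$ lies in the $n$th interval for only finitely many $n$. Therefore, for all large $n$,
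\[
  A_{n+1}=1\iff U_n<e_n .
\]
The events on the right are independent with probabilities $e_n$, so $N_{1,n}\sim\sum_{t=n_0}^{n-1}e_t\sim\frac12E_n$.
\end{proof}

\section{Multi-treatment Allocation}\label{sec:multi}

Consider now $k\ge2$ treatments whose streams satisfy \eqref{eq:slln}, each observed at least once among the first $n_0$ patients. The normalized pairwise rule of \citet{KDB} is
\[
  \Prob(A_{n+1}=j\mid\F_n)=\pi_{j,n}
  :=\frac{2}{k(k-1)}\sum_{i\ne j}G(\widehat\theta_{j,n}-\widehat\theta_{i,n}),
  \qquad j=1,\ldots,k.
\]
Their Theorem~5.2 follows from the same two steps, with Assumption~\ref{ass:G} read for each pair of treatments.

\begin{theorem}[Proportions for several treatments]\label{thm:multi}
Suppose $0<G<1$ and $G$ is continuous at $\theta_j-\theta_i$ whenever $i\ne j$. Then, almost surely, for every $j$,
\[
  \widehat\theta_{j,n}\to\theta_j,\qquad
  \frac{N_{j,n}}n\to\pi_j^*:=\frac{2}{k(k-1)}\sum_{i\ne j}G(\theta_j-\theta_i)\in(0,1).
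\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:U} separately for each $j$, so that $A_{n+1}=j$ exactly when $U_{j,n}<\pi_{j,n}$. The joint law of these $k$ uniform sequences plays no role. Fix a path on which these equivalences and \eqref{eq:slln} hold, and on which each sequence satisfies \eqref{eq:freq}.

All estimated contrasts are bounded in absolute value by some $K$, so $\pi_{j,n}\ge2G(-K)/k>0$. By \eqref{eq:freq}, $U_{j,n}$ falls below this constant infinitely often. Hence every count diverges, every sample mean is consistent, and $\pi_{j,n}\to\pi_j^*$.

For rationals $0<a<\pi_j^*<b<1$ and all large $t$, we then have $\ind\{U_{j,t}<a\}\le\ind\{A_{t+1}=j\}\le\ind\{U_{j,t}<b\}$. By \eqref{eq:freq}, every limit point of $N_{j,n}/n$ lies in $[a,b]$, and the claim follows.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The limiting proportions under fixed randomization rest on two facts: convergent averages are bounded, and uniform random numbers fall below each level with the right frequency. Together they keep every treatment in use, and the second then fixes its share. Remark~\ref{rem:det} shows that linear inferior exposure would persist even if the random numbers were replaced by a fully predictable equidistributed sequence.

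The argument has a limited scope. It gives no rate of convergence. It also does not directly cover rules whose allocation probabilities fail to converge, such as those that respond discontinuously to the current imbalance. For rules of that kind we refer to the martingale methods of \citet{BZ} and \citet{Zhang}.

\end{document}
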